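\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\ga}{g_{\mathrm a}}
\newcommand{\gn}{g_{\mathrm n}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Outcome-Dependent Compliance Weights and the Minimax Variance\\ for Learned Averages of Complier Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by estimated compliance can make instrumental variables (IV) estimates more precise. Coussens and Spiess (2021) prove that, with cross-fitted weights that depend on covariates, the weighted estimator is asymptotically Normal around a data-dependent convex average of complier effects. We extend their theorem to weights that also depend on the outcome, and determine the smallest variance that such weights allow under unrestricted treatment effect heterogeneity. This variance is strictly below that of any given covariate weight unless an explicit differential identity holds, and the ratio can be arbitrarily large. We construct an estimator that attains it whenever outcomes have conditional densities. Its confidence set is asymptotically valid uniformly over the local average treatment effect model, with no moment conditions and no assumption that the weights converge. Under positivity and smoothness conditions, we give a formula for the variance and prove that it is the local minimax bound, even among procedures that choose their own estimand by fitting arbitrary nonnegative weights on the full sample.
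\end{abstract}

\section{Introduction}

IV estimates from experiments with partial compliance are often noisy, in part because always-takers and never-takers add variance without responding to the instrument. Coussens and Spiess (2021) reduce this noise by weighting observations with a cross-fitted estimate of compliance given covariates. Their main theorem (their Proposition 8) allows arbitrary heterogeneity and assumes that the weights converge in mean square. It shows that the estimator is asymptotically Normal around the average of conditional local average treatment effects (LATEs) that the fitted weights define. In this paper, we ask how small the variance in such a theorem can be made.

Our starting point is that outcomes also predict compliance, since selection on outcomes is the usual reason for needing an instrument. Weighting by the outcome directly would invalidate the instrument. We instead transform the residual $Y-\theta D$ by an increasing function, whose slope acts as the weight. Always-takers and never-takers still cancel, and the estimand remains a convex average of complier effects.

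To illustrate, suppose that a share $\alpha$ of units comply, that the effect is constant, and that the Normal index that determines compliance has correlation $\rho\in(0,1)$ with a Normal outcome. Without covariates, compliance weighting leaves the variance at order $\alpha^{-2}$. Outcome-dependent weights reduce it to at most $\alpha^{-2/(1+\rho^2)+o(1)}$ as $\alpha\to0$.

We first characterize the admissible transformations and compute their smallest variance $V^*$ under heterogeneous effects. We then extend the cross-fitting theorem to these transformations, and construct a uniformly valid procedure that attains $V^*$. Finally, we show that $V^*$ cannot be improved. This last step does not follow from efficiency theory for a fixed parameter, because a procedure can move its own target, and data-dependent targets can be estimated superefficiently (Aronow, 2016).

The gain has a price in interpretation. Our estimand is a convex average of \emph{individual} complier effects. It equals the LATE when these effects are constant, but in general it is not an average of conditional LATEs.

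\paragraph{Related literature.}
Compliance weighting goes back to Joffe and Brensinger (2003), and is developed by Huntington-Klein (2020) and Abadie, Gu, and Shen (2024). Chen, Chen, and Lewis (2020) learn the optimal instrument of Chamberlain (1987), and Yu (2026) treats both learner-dependent and fixed targets under heterogeneity. These estimators use moment conditions that are linear in the outcome. Fava (2025, 2026) gives general central limit theorems for cross-fitting with data-dependent targets. Choosing an estimand to minimize variance follows Crump, Hotz, Imbens, and Mitnik (2009).

Nonlinear functions of IV residuals are not new. They appear in Robins and Tsiatis (1991) and Imbens and Rosenbaum (2005), and their efficiency gains under constant effects are studied by Hansen, McDonald, and Newey (2010) and Poirier (2017). Athey, Bickel, Chen, Imbens, and Pollmann (2023) obtain such gains under full compliance, and point out that the efficient weights on quantile effects can be negative. Feng, Kao, Xu, and Samworth (2024) find the best monotone score in linear regression through a least concave majorant. We borrow that device, and our formula reduces to theirs with full compliance, a constant effect, and no covariates. Selecting a score by its estimated variance goes back to Jaeckel (1971).

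\paragraph{Contribution.}
Relative to Coussens and Spiess (2021), we enlarge the class of weights, lower the attainable variance, and give a procedure whose validity is uniform and does not require convergence. Relative to the efficiency results above, we do not assume a model for treatment effects. Our main technical contribution is a pair of matching upper and lower bounds for a learned estimand at distributions with noncompliance, covariates, and heterogeneous effects.

\section{IV Estimation with Oracle Outcome-Dependent Weights}
\label{sec:oracle}

We observe an iid sample of size $n$ of $O=(Y,D,Z,X)$, where $D$ and $Z$ are binary and $X$ takes values in a standard Borel space. Fix $p\in(0,1)$, and let $\M$ be the set of laws that satisfy the assumptions of Imbens and Angrist (1994):
\begin{enumerate}
\item \underline{Exclusion}: $Y=Y(D)$ and $D=D(Z)$.
\item \underline{Random assignment}: $(Y(1),Y(0),D(1),D(0),X)\perp Z$ and $\E[Z]=p$.
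\item \underline{Monotonicity}: $D(1)\ge D(0)$.
\item \underline{Relevance}: the complier indicator $C=D(1)-D(0)$ has $\E[C]>0$.
\end{enumerate}
Write $R=(Z-p)/(p(1-p))$ and $\Delta[U]=\E[U|Z=1]-\E[U|Z=0]=\E[RU]$.

\subsection{Transforming the residual}

We begin by asking which moment conditions respect the ordering of complier effects.

\begin{proposition}[Characterization of sign-preserving moments]
\label{prop:char}
Fix $\theta$ and a bounded measurable function $\phi(y,d,z,x)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\E[\phi(O)]\ge0$ under every law in $\M$ whose complier effects are all at least $\theta$, and $\E[\phi(O)]\le0$ under every law in $\M$ whose complier effects are all at most $\theta$.
\item[(ii)] $\phi(O)=R\,h(Y-\theta D,X)$ for a function $h$ that is nondecreasing in its first argument.
\end{enumerate}
\end{proposition}

Accordingly, a \emph{score} is a function
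\[
h(e,x)=m(x)+\int_0^e w(s,x)\,ds
\]
with a bounded measurable \emph{weight} $w\ge0$ and $\E[h(Y,X)^2]<\infty$. Throughout, either $w$ is continuous in $e$ or the following condition holds.
\begin{enumerate}
\item[(D)] $Y$ has a Lebesgue density conditional on $(D,Z,X)$.
\end{enumerate}
With $H(\theta)=h(Y-\theta D,X)$, define
\begin{align}
\Psi_h(\theta)&=\Delta[H(\theta)]=\E\big[C\{h(Y(1)-\theta,X)-h(Y(0),X)\}\big],\label{eq:psi}\\
\Gamma_h(\theta)&=\Delta[D\,w(Y-\theta,X)]=\E[C\,w(Y(1)-\theta,X)],\notag\\
\Sigma_h(\theta)&=\Var(H(\theta)|Z=1)/p+\Var(H(\theta)|Z=0)/(1-p).\notag
\end{align}
The second expressions hold because $Y$ and $D$ do not depend on $Z$ for noncompliers. The function $\Gamma_h=-\Psi_h'$ is continuous and nonnegative. We call $h$ \emph{relevant} if $\Psi_h$ has a zero $\tau_h$ with $\Gamma_h(\tau_h)>0$. This zero is then unique. The score $\arctan(e)$ is relevant under every law in $\M$.

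\begin{proposition}[Weighted complier effect]
\label{prop:convex}
For a relevant score, let
\[
\omega=\int_0^1 w\big(Y(0)+s\{Y(1)-Y(0)-\tau_h\},X\big)\,ds\ \ge0 .
\]
Then $\E[C\omega]>0$ and $\tau_h=\E[C\omega\,\{Y(1)-Y(0)\}]/\E[C\omega]$.
\end{proposition}

A \emph{covariate score} has the form $h(e,x)=m(x)+w(x)e$. For such a score $\omega=w(X)$, and $\tau_h$ is the weighted LATE of Coussens and Spiess (2021).

\subsection{The smallest variance}

The asymptotic variance that belongs to a relevant score is $V_h$, and our benchmark is its infimum:
\[
V_h=\frac{\Sigma_h(\tau_h)}{\Gamma_h(\tau_h)^2},
\qquad
V^*=\inf\{V_h: h\text{ is a relevant score}\}.
\]

Under (D), let $g_d(y|x)$ be the subdensity of $Y(d)$ on the event $\{C=1\}$ given $X=x$. Let $\ga$ and $\gn$ be the corresponding subdensities of $Y(1)$ for always-takers and of $Y(0)$ for never-takers. All four are identified (Imbens and Rubin, 1997). The probability density
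\[
f_\theta(e|x)=\ga(e+\theta|x)+\gn(e|x)+(1-p)\,g_1(e+\theta|x)+p\,g_0(e|x)
\]
is a mixture of the residual densities in the two arms. We write $F_\theta$ for its distribution function. For the formula below and for the lower bound, we use a regularity condition.
\begin{enumerate}
\item[(R)] Condition (D) holds. For almost every $x$, the function $g_0(\cdot|x)$ is positive almost everywhere, and $g_1(\cdot|x)$ is positive and locally absolutely continuous. Moreover, $\E\int g_1'(y|X)^2/g_1(y|X)\,dy<\infty$.
\end{enumerate}
This condition places no restriction on the size or the variation of treatment effects. Define $J_{\theta,\lambda}(\cdot|x)$ on $[0,1]$ to be zero at the endpoints and to satisfy
\[
J_{\theta,\lambda}\big(F_\theta(e|x)\,\big|\,x\big)
=g_1(e+\theta|x)+\lambda\left\{\int_{e+\theta}^\infty g_1(y|x)\,dy-\int_e^\infty g_0(y|x)\,dy\right\}.
\]
Let $\bar J_{\theta,\lambda}(\cdot|x)$ be its least concave majorant.

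\begin{proposition}[Minimal variance under heterogeneous effects]
\label{prop:formula}
Under (R), $V^*>0$ and
\[
\frac{1}{V^*}=p(1-p)\,\sup_{\theta\in\mathbb R}\,\inf_{\lambda\in\mathbb R}\,\E\int_0^1\bar J_{\theta,\lambda}'(t|X)^2\,dt .
\]
\end{proposition}

The multiplier $\lambda$ enforces that $\theta$ is the estimand, and the supremum selects the value that can be estimated most precisely. With a constant effect $\tau$, only $\theta=\tau$ matters and the term in $\lambda$ vanishes. In that case $J$ is the density of the residual multiplied by the probability of compliance given both $X$ \emph{and the residual}.

Covariate weights reach $V^*$ only in exceptional cases.

\begin{proposition}[Strict improvement over covariate weights]
\label{prop:strict}
Assume (D). Let $h$ be a relevant covariate score and $\theta=\tau_h$, and add a constant to $h$ so that $\E[H(\theta)]=0$. Then $V^*<V_h$, unless there are constants $c>0$ and $\lambda$ such that, for almost every $x$ with $w(x)>0$,
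\begin{equation}
\label{eq:knife}
h(e,x)f_\theta(e|x)=-c\,\partial_e g_1(e+\theta|x)+\lambda\{g_1(e+\theta|x)-g_0(e|x)\}
\end{equation}
in the sense of distributions in $e$. For each such $x$, this identity has the following consequences.
\begin{enumerate}
\item[(a)] If $g_1,g_0,\ga,\gn$ are multiples of Normal densities, then the nonzero functions among $g_1(\cdot+\theta)$, $g_0$, $\ga(\cdot+\theta)$, $\gn$ are all proportional.
\item[(b)] If the effect is a constant $\tau$ and $\varepsilon=Y-\tau D$ is Normal given $X=x$, then $C$ is independent of $\varepsilon$ given $X=x$.
\end{enumerate}
\end{proposition}

In these Normal cases, then, selection on outcomes always yields a strict gain. With a constant effect, the gain is relative to the bound of Chamberlain (1987), which covariate weights attain. There is no contradiction, since that bound uses only a restriction on conditional means.

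\section{Estimation and Inference with Estimated Weights}
\label{sec:estimation}

Write $\hat\Delta$ for the difference in sample means between the two arms. Split the sample into a fixed number $k$ of folds of sizes $n_j$, with $n_j/n\to1/k$, and let $j(i)$ be the fold of observation $i$. Let $\hat h_{-j}$ be a score fitted without fold $j$, and set
\[
\hat\Psi(\theta)=\hat\Delta\big[\hat h_{-j(i)}(Y_i-\theta D_i,X_i)\big],
\qquad
\bar h=\sum_{j=1}^k\frac{n_j}{n}\,\hat h_{-j}.
\]
Let $\hat\Sigma(\theta)$ be the corresponding sample version of $\Sigma$. We measure distances between scores by
\[
\|r\|_\theta^2=(1-p)\,\E[r(Y-\theta D,X)^2|Z=1]+p\,\E[r(Y-\theta D,X)^2|Z=0],
\]
which equals $\E\int r^2f_\theta$ under (D). Population quantities are always computed with the fitted functions held fixed.

\begin{proposition}[Asymptotic distribution with estimated weights]
\label{prop:cf}
Suppose that the fitted weights are bounded by a constant, and that $\|\hat h_{-j}-h\|_{\tau_h}\cp0$ for all $j$ and some relevant score $h$. Assume either (D), or that all these scores are covariate scores and $\hat w_{-j}\to w$ in $L^2$ in probability. Then, with probability tending to one, $\bar h$ is relevant and $\hat\Psi$ has a zero.

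Let $\hat\tau=O_p(1)$ satisfy $\hat\Psi(\hat\tau)=o_p(n^{-1/2})$, as the zero nearest the origin does. Then
\[
\sqrt n\,(\hat\tau-\tau_{\bar h})\cd\N(0,V_h),
\qquad
\hat\Sigma(\hat\tau)/\hat\Gamma^2\cp V_h,
\]
where $\hat\Gamma=\frac{\sqrt n}{2}\{\hat\Psi(\hat\tau-n^{-1/2})-\hat\Psi(\hat\tau+n^{-1/2})\}$.
\end{proposition}

For covariate scores this is the main theorem of Coussens and Spiess (2021), with the bounded weights and well-conditioned controls that their proof assumes; Appendix~\ref{app:proofs} gives the reduction. No rate is required. Under (D), the weights themselves need not converge in $L^2$; it suffices that the scores do.

We next remove the convergence assumption and attain $V^*$. Take nested partitions $\Pi_1,\Pi_2,\dots$ of the covariate space that generate its $\sigma$-field, with $|\Pi_L|\le L$. Let $\mathcal H_L$ be the set of scores that depend on $x$ only through its cell in $\Pi_L$ and satisfy
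\[
|h|\le L,\qquad 0\le w\le L,\qquad |w(e,x)-w(e',x)|\le L|e-e'|,\qquad w(e,x)=0\ \text{ for }|e|\ge L.
\]
Choose integers $L=L_n\to\infty$ with $L\le n^{1/25}$ for large $n$, and put $\eta=n^{-1/3}$. The procedure has two steps.
\begin{enumerate}
\item On the first $n_0=\lceil n/\log n\rceil$ observations, compute sample versions $\tilde\Psi,\tilde\Gamma,\tilde\Sigma$. Let $(\hat h,\tilde\theta)$ be a measurable solution of
\begin{equation}
\label{eq:program}
\min_{h\in\mathcal H_L,\ |\theta|\le L}\ \tilde\Sigma_h(\theta)
\qquad\text{s.t.}\qquad \tilde\Gamma_h(\theta)\ge1,\quad|\tilde\Psi_h(\theta)|\le\eta .
\end{equation}
\item On the remaining observations, compute sample versions $\hat\Psi,\hat\Gamma,\hat\Sigma$ at $(\hat h,\tilde\theta)$. Report $\hat h$ together with
\[
\hat\tau=\tilde\theta+\hat\Psi/\hat\Gamma,\qquad \hat V=\hat\Sigma/\hat\Gamma^2+1/L .
\]
\end{enumerate}
The feasible set in \eqref{eq:program} is compact, and for each $\theta$ the program is convex. The confidence set is $\hat\tau\pm z_{\beta/2}(\hat V/n)^{1/2}$, where $z_{\beta/2}$ is the upper $\beta/2$ Normal quantile. If the program is infeasible, as happens when the instrument is very weak, we report the whole real line.

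\begin{proposition}[Uniform validity and attainment]
\label{prop:attain}
This procedure has the following properties.
\begin{enumerate}
\item[(a)] Let $\mathcal E_n$ be the event that either \eqref{eq:program} is infeasible, or $\hat h$ is relevant and the interval contains $\tau_{\hat h}$, both evaluated under the sampling law. Then $\liminf_n\inf_{Q\in\M}Q(\mathcal E_n)\ge1-\beta$.
\item[(b)] Let $P\in\M$ satisfy (D). Under $P$, and under any sequence in $\M$ whose sample laws are contiguous to those of $P$, the program is feasible with probability tending to one, and
\[
\hat V\cp V^*(P),\qquad \sqrt n\,(\hat\tau-\tau_{\hat h})\cd\N(0,V^*(P)).
\]
\item[(c)] If $P$ satisfies (R), then $P(|\hat\tau|\le A)\to1$ for some $A<\infty$.
\end{enumerate}
\end{proposition}

Our last result shows that no other way of choosing the weights does better. The competing procedure may use the full sample and any learner. Its weights need not converge, be smooth, or be bounded uniformly in $n$. We require only that its output is jointly measurable and that its estimates do not diverge.

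\begin{proposition}[Minimax bound for learned estimands]
\label{prop:lower}
Let $P\in\M$ satisfy (R), and fix $A,c,\epsilon>0$. There are a radius $\varrho$ and a finite-dimensional family $\{Q_u\}\subset\M$, differentiable in quadratic mean at $Q_0=P$, with the following property. For every sequence of statistics $(\hat h_n,\hat\tau_n)$ with $P(|\hat\tau_n|\le A)\to1$,
\[
\limsup_{n\to\infty}\ \inf_{|u|\le\varrho}\ Q_{u/\sqrt n}\Big(\hat h_n\text{ is relevant and }\sqrt n\,|\hat\tau_n-\tau_{\hat h_n}|\le c\Big)
\le 2\Phi\Big(\frac{c}{\sqrt{V^*(P)}}\Big)-1+\epsilon ,
\]
where relevance and $\tau_{\hat h_n}$ are evaluated under $Q_{u/\sqrt n}$.
\end{proposition}

By Proposition~\ref{prop:attain}(b) and (c), our estimator attains this bound for every $c$. In particular, if an interval for a reported $\tau_{\hat h_n}$ has bounded center, locally uniform coverage $1-\beta$, and half-length $(c+o_p(1))/\sqrt n$, then $c\ge z_{\beta/2}\sqrt{V^*}$.

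The proof finds, for each value $\theta$, a single perturbation of $P$ with Fisher information close to at most $1/V^*$ that moves \emph{every} estimand near $\theta$ at nearly unit speed or faster. A prior on finitely many such perturbations then leaves the target uncertain, whichever score is reported.

\section{Illustration}
\label{sec:illustration}

We quantify the gain analytically. Let $(\delta,\varepsilon)$ be standard bivariate Normal with correlation $\rho\in(0,1)$, and let $Y=\tau D+\varepsilon$. Units with $\delta>q$ comply and the others are never-takers, so the complier share is $\alpha=\Phi(-q)$. There are no covariates. Every covariate score then has the variance of the Wald estimator, $V^{\mathrm{IV}}=1/(p(1-p)\alpha^2)$.

Appendix~\ref{app:illustration} shows that (R) holds and that, for every $t>0$,
\begin{equation}
\label{eq:gain}
\frac{V^{\mathrm{IV}}}{V^*}\ \ge\ \frac{t^2}{e^{t^2}-1}\cdot\frac{\Phi(\rho t-q)^2}{\alpha^2}.
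\end{equation}
For $\alpha=1/4$, $\rho=1/2$, and $t=1$, the right side exceeds $1.72$. The gain is thus worth at least 72\% more observations, although the errors are Normal and homoscedastic. As $\alpha\to0$, the choice $t=\rho q/(1+\rho^2)$ gives $V^*\le\alpha^{-2/(1+\rho^2)+o(1)}$, so the ratio is unbounded.

Proposition~\ref{prop:strict}(b) also gives a strict gain in the baseline simulation design of Coussens and Spiess (2021), relative to their oracle weights. In that design, compliance and the Normal error remain dependent given the covariate.

\section{Conclusion}

Compliance weights can depend on outcomes while preserving a convex causal estimand and inference without rate conditions. We have determined the smallest variance that such weights allow under heterogeneous effects, attained it with a uniformly valid procedure, and shown that choosing the estimand from the data cannot improve on it. The lower bound concerns the estimands $\tau_h$ and uses condition (R). All results are asymptotic, and the procedure based on \eqref{eq:program} is designed for generality. In moderate samples, a simpler learner covered by Proposition~\ref{prop:cf} may be preferable.

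\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A., J. Gu, and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. \emph{Journal of Econometrics} 240.
\item Aronow, P. M. (2016). Local average causal effects and superefficiency. arXiv:1601.01413.
\item Athey, S., P. J. Bickel, A. Chen, G. W. Imbens, and M. Pollmann (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{Journal of the Royal Statistical Society B} 85.
\item Barlow, R. E., D. J. Bartholomew, J. M. Bremner, and H. D. Brunk (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.
\item Chen, J., D. L. Chen, and G. Lewis (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.
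\item Coussens, S., and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.
\item Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96.
\item Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.
\item Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.
\item Feng, O. Y., Y.-C. Kao, M. Xu, and R. J. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item Hansen, C., J. B. McDonald, and W. K. Newey (2010). Instrumental variables estimation with flexible distributions. \emph{Journal of Business \& Economic Statistics} 28.
\item Huntington-Klein, N. (2020). Instruments with heterogeneous effects: Bias, monotonicity, and localness. \emph{Journal of Causal Inference} 8.
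\item Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Imbens, G. W., and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. \emph{Journal of the Royal Statistical Society A} 168.
\item Imbens, G. W., and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64.
\item Jaeckel, L. A. (1971). Some flexible estimates of location. \emph{Annals of Mathematical Statistics} 42.
\item Joffe, M. M., and C. Brensinger (2003). Weighting in instrumental variables and G-estimation. \emph{Statistics in Medicine} 22.
\item Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics} 196.
\item Robins, J. M., and A. A. Tsiatis (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Communications in Statistics: Theory and Methods} 20.
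\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\end{list}}

\appendix
\begin{center}\LARGE Appendix\end{center}

\section{General Results for Weighted Estimation}

We suppress the argument $x$ where no confusion arises. To \emph{clip} a function at $M$ means to truncate its values to $[-M,M]$.

\begin{lemma}
\label{lem:cf}
For each $j$, let $a_j$ be a random square-integrable function that is independent of fold $j$. Put $\bar a=\sum_j(n_j/n)a_j$ and
\[
\mathbb G_n(a)=\sqrt n\,\{\hat\Delta[a_{j(i)}(O_i)]-\Delta[\bar a]\}.
\]
Then $|\mathbb G_n(a)|\le K_n\sum_j\zeta_j(a_j)$, where $K_n=O_p(1)$ does not depend on $a$, and $\E[\zeta_j(a_j)|a_j]\le3\|a_j\|_{L^2(P)}$.
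\end{lemma}

\begin{proof}
Let $p_z$ and $\hat p_z$ be the population and sample shares of arm $z$, and let
\[
T_{jz}=n^{-1/2}\sum_{i:\,j(i)=j}\big\{1(Z_i=z)a_j(O_i)-\E[1(Z=z)a_j(O)|a_j]\big\}.
\]
The centered sample mean in arm $z$, multiplied by $\sqrt n$, equals
\[
\hat p_z^{-1}\Big\{\sum_jT_{jz}+\sqrt n\,(p_z-\hat p_z)\,\E[\bar a|Z=z]\Big\}.
\]
Since $\E[T_{jz}^2|a_j]\le\|a_j\|^2_{L^2(P)}$, we can take $\zeta_j=|T_{j0}|+|T_{j1}|+\|a_j\|_{L^2(P)}$.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $h$ be relevant and $\theta=\tau_h$. Let $h_n$ be possibly random scores with uniformly bounded weights and $\|h_n-h\|_\theta\cp0$. Assume either (D), or that all are covariate scores and $w_n\to w$ in $L^2$ in probability. Then:
\begin{enumerate}
\item[(i)] $\Gamma_{h_n}(\theta_n)\cp\Gamma_h(\theta)$ whenever $\theta_n\cp\theta$.
\item[(ii)] $\Psi_{h_n}(\theta_n)\cp0$ implies $\theta_n\cp\theta$.
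\item[(iii)] $h_n$ is relevant with probability tending to one, $\tau_{h_n}\cp\theta$, and $V_{h_n}\cp V_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ bound all the weights. For covariate scores, $\Gamma_{h_n}$ is a constant function and (i) is immediate. Under (D), continuity of translation in $L^1$ gives
\[
\varpi(\delta):=\sup_{|t|\le\delta}\E\int|g_1(y+t|X)-g_1(y|X)|\,dy\to0\qquad\text{as }\delta\to0 .
\]
For any $r$ with $|\partial_er|\le B$, define $\Gamma_r$ using $\partial_er$ as the weight. Then $|\Gamma_r(\vartheta)-\Gamma_r(\vartheta')|\le B\varpi(|\vartheta-\vartheta'|)$.

Take $r=h_n-h$, and let $r^\epsilon$ be $r$ clipped at $\epsilon$. The derivatives of $r$ and $r^\epsilon$ agree almost everywhere on $\{|r|<\epsilon\}$. Also, $|\int_\theta^{\theta+\delta}\Gamma_{r^\epsilon}|\le2\epsilon$. By Chebyshev's inequality,
\[
|\Gamma_{h_n}(\theta)-\Gamma_h(\theta)|\le\frac{B\|r\|_\theta^2}{(1-p)\epsilon^2}+\frac{2\epsilon}{\delta}+B\varpi(\delta).
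\]
Letting $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$ proves (i).

In both cases, $\Gamma_{h_n}\ge\Gamma_h(\theta)/2$ on a fixed neighborhood of $\theta$ with probability tending to one. Since $\Psi_{h_n}$ is nonincreasing and $\Psi_{h_n}(\theta)\cp0$, we obtain (ii) and the first two claims in (iii). Finally, the scores are $B$-Lipschitz, so $h_n(Y-\tau_{h_n}D,X)\to H(\theta)$ in $L^2$ in probability. Hence $V_{h_n}\cp V_h$.
\end{proof}

Under (R), let $\mathcal C_\theta$ be the set of measurable functions $h(e,x)$ that are nondecreasing in $e$ and have $\|h\|_\theta<\infty$. Since $f_\theta>0$, this is a closed convex cone. The functional $\Psi_h(\theta)$ is linear and continuous in $h$. By the Cauchy--Schwarz inequality, so is
\begin{equation}
\label{eq:gamma}
\Gamma_h(\theta)=-\E\int h(e,X)\,g_1'(e+\theta|X)\,de .
\end{equation}
For scores, this agrees with the earlier definition by integration by parts.

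\begin{lemma}
\label{lem:closure}
Assume (R).
\begin{enumerate}
\item[(i)] If $h\in\mathcal C_\theta$, $\Psi_h(\theta)=0$, and $\Gamma_h(\theta)>0$, then $V^*\,\Gamma_h(\theta)^2\le\Sigma_h(\theta)\le\|h\|_\theta^2/(p(1-p))$.
\item[(ii)] If $h_\nu$ are relevant scores with $|\tau_{h_\nu}|\to\infty$, then $V_{h_\nu}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The second inequality bounds variances by second moments. For the first, we begin by reducing to bounded $h$. Let $h^M$ be $h$ clipped at $M$, so that $h^M\to h$ and $\Psi_{h^M}(\theta)\to0$. Pass to a subsequence on which $\Psi_{h^M}(\theta)$ has constant sign. If it is zero, the reduction is complete. Suppose it is positive; the negative case is symmetric.

For one such $M$, the function $h-h^M$ lies in $\mathcal C_\theta$ and has $\Psi_{h-h^M}(\theta)<0$. Clipping it at a high level gives a bounded $r\in\mathcal C_\theta$ with $\Psi_r(\theta)<0$. The functions $h^M+r\,\Psi_{h^M}(\theta)/|\Psi_r(\theta)|$ are then bounded, belong to $\mathcal C_\theta$, have $\Psi(\theta)=0$, and converge to $h$. By continuity, it suffices to treat bounded $h$.

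For bounded $h$, its mollifications $h_\delta$ in $e$ are uniformly bounded scores that converge to $h$ almost everywhere. By \eqref{eq:gamma} and the integrability of $g_1'$, the functions $\Gamma_{h_\delta}(\cdot)$ are equicontinuous. Also $\Gamma_{h_\delta}(\theta)\to\Gamma_h(\theta)>0$ and $\Psi_{h_\delta}(\theta)\to0$. So $h_\delta$ is eventually relevant, with $\tau_{h_\delta}\to\theta$. Almost surely, $Y-\theta D$ is a continuity point of $h(\cdot,X)$. Bounded convergence now gives $V^*\le V_{h_\delta}\to\Sigma_h(\theta)/\Gamma_h(\theta)^2$.

(ii) It suffices to consider subsequences with $\tau_{h_\nu}\to+\infty$, the other sign being symmetric. Center and scale $h_\nu$ so that $H(\tau_{h_\nu})$ has mean zero and $\Sigma_{h_\nu}(\tau_{h_\nu})=1$. Let $(Y_1,X)$ and $(Y_0,X)$ have the complier laws of $(Y(1),X)$ and $(Y(0),X)$, with $Y_1\perp Y_0\mid X$.

The variables $a_\nu=h_\nu(Y_1-\tau_{h_\nu},X)$ and $b_\nu=h_\nu(Y_0,X)$ are bounded in $L^2$ and have equal means. Along a further subsequence, they have weak limits $a(Y_1,X)$ and $b(Y_0,X)$. Since $a_\nu\le b_\nu$ on $\{Y_1-Y_0\le\tau_{h_\nu}\}$, we have $a\le b$, and hence $a=b$. By conditional independence, $a$ is a function of $X$ alone. The variable $(g_1'/g_1)(Y_1|X)$ is square-integrable with conditional mean zero. Thus \eqref{eq:gamma} gives $\Gamma_{h_\nu}(\tau_{h_\nu})\to0$.
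\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Equation \eqref{eq:psi} shows that (ii) implies (i). For the converse, put $h(e,x)=p\,\phi(e+\theta,1,1,x)$. A population consisting of one complier with $Y(0)=e$ and effect $\theta$ gives $(1-p)\phi(e,0,0,x)=-h(e,x)$. Mixing in an always-taker with outcome $e+\theta$ gives $(1-p)\phi(e+\theta,1,0,x)=-h(e,x)$. Mixing in a never-taker with outcome $e$ gives $p\,\phi(e,0,1,x)=h(e,x)$. So $\phi(O)=R\,h(Y-\theta D,X)$. Finally, one complier with $Y(0)=e$ and $Y(1)-\theta=e'>e$ gives $h(e',x)\ge h(e,x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
We have $h(Y(1)-\tau_h,X)-h(Y(0),X)=\omega\{Y(1)-Y(0)-\tau_h\}$. The formula thus follows from $\Psi_h(\tau_h)=0$ once $\E[C\omega]>0$.

Suppose instead that $\omega=0$ for almost all compliers. If $Y(1)-\tau_h=Y(0)$, then $w(Y(1)-\tau_h,X)=\omega=0$. Otherwise, $h(\cdot,X)$ is constant on an interval with endpoint $Y(1)-\tau_h$. Almost surely it is differentiable at that point with derivative $w$, so again $w(Y(1)-\tau_h,X)=0$. This contradicts $\Gamma_h(\tau_h)>0$.
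\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Define
\[
I(\theta)=\sup\{2\Gamma_h(\theta)-\|h\|_\theta^2:\ h\in\mathcal C_\theta,\ \Psi_h(\theta)=0\}.
\]
By \eqref{eq:gamma} and $f_\theta\ge(1-p)g_1(\cdot+\theta)$, we have $I(\theta)\le(1-p)^{-1}\E\int g_1'^2/g_1$. Centering and optimally scaling a relevant score gives $I(\tau_h)\ge1/(p(1-p)V_h)$, so $V^*>0$. Lemma~\ref{lem:closure}(i) gives $I(\theta)\le1/(p(1-p)V^*)$ for every $\theta$. Hence $\sup_\theta I(\theta)=1/(p(1-p)V^*)$.

Fix $\theta$, and let
\[
\mathcal L(h,\lambda)=2\Gamma_h(\theta)+2\lambda\Psi_h(\theta)-\|h\|_\theta^2,
\qquad
v(\lambda)=\sup_{h\in\mathcal C_\theta}\mathcal L(h,\lambda).
\]
The maximizer $h_\lambda$ is a projection onto a cone, so $v(\lambda)=\|h_\lambda\|_\theta^2$. Take $K^2>v(0)$. Scaling $h_\lambda$ shows that the supremum over the weakly compact convex set $\mathcal C_\theta\cap\{\|h\|_\theta\le K\}$ is at least $\min\{v(\lambda),K^2\}$. The function $\mathcal L$ is concave and weakly upper semicontinuous in $h$, and affine in $\lambda$. By the minimax theorem of Sion (1958), we may exchange the supremum over this set with the infimum over $\lambda$. This gives $\inf_\lambda v(\lambda)\le I(\theta)$. The reverse inequality is immediate.

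It remains to compute $v(\lambda)$. The function $J=J_{\theta,\lambda}(\cdot|x)$ is absolutely continuous, with
\[
J'(F_\theta(e))=\frac{g_1'(e+\theta)-\lambda\{g_1(e+\theta)-g_0(e)\}}{f_\theta(e)},
\]
and $\E\int J'^2<\infty$. With $\check h=h\circ F_\theta^{-1}$, we therefore have $\mathcal L(h,\lambda)=\E\int_0^1(-2\check hJ'-\check h^2)\,dt$. The $L^2(0,1)$ projection of $-J'$ onto the nondecreasing functions is $-\bar J'$ (Barlow et al., 1972; Feng et al., 2024). This projection is measurable in $x$, since $\bar J$ is a countable supremum of chords of $J$. Thus $v(\lambda)=\E\int\bar J'^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Suppose that $V_h=V^*$. Consider the vector space of bounded measurable functions $r(e,x)$ that have a bounded continuous derivative in $e$ and vanish outside $\{x:w(x)\ge\epsilon\}$ for some $\epsilon>0$. If $\Psi_r(\theta)=0$, then $h+tr$ is a relevant score with estimand $\theta$ for all small $|t|$. Setting the derivative of $V_{h+tr}$ at $t=0$ to zero gives
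\[
\E\int hrf_\theta=c\,\Gamma_r(\theta),\qquad c=p(1-p)\Sigma_h(\theta)/\Gamma_h(\theta)>0 .
\]
A linear functional that vanishes on the kernel of another is a multiple of it. So, for some $\lambda$, we have $\E\int hrf_\theta=c\,\Gamma_r(\theta)+\lambda\Psi_r(\theta)$ for all $r$ in the space. Taking products of smooth compactly supported functions of $e$ with indicators in $x$ yields \eqref{eq:knife}.

For (a), distinct Normal densities are linearly independent over the polynomials. Suppose that $f_\theta$ contains a Normal density that is not a multiple of $g_1(\cdot+\theta)$. Its coefficient has degree one on the left of \eqref{eq:knife} and is constant on the right, which is impossible.

For (b), we have $\theta=\tau$ and $g_1(\cdot+\tau)=g_0$, and $f_\tau$ is the density of $\varepsilon$. The identity reads $hf_\tau=-c\,g_0'$. Integrability of $g_0$ forces $\int hf_\tau=0$ and $g_0(e)=c^{-1}\int_e^\infty hf_\tau$. For linear $h$ and Normal $f_\tau$, this is a multiple of $f_\tau(e)$.
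\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cf}]
Write $\tau=\tau_h$, $H=H(\tau)$, and $\gamma=\Gamma_h(\tau)$. Lemma~\ref{lem:stable} applies to $\bar h$. Since a score is the integral of its weight,
\[
\sqrt n\,\{\hat\Psi(\theta)-\Psi_{\bar h}(\theta)\}
=\mathbb G_n\big(\hat h(Y-\tau D,X)\big)-\int_\tau^\theta\mathbb G_n\big(D\hat w(Y-s,X)\big)\,ds .
\]
By Lemma~\ref{lem:cf}, the first term is $\sqrt n\,\hat\Delta[H]+o_p(1)$. By the same lemma and Fubini's theorem, the supremum of the integral over $|\theta-\tau|\le\delta_n$ is $O_p(\delta_n)$ for any deterministic $\delta_n$.

Taking $\delta_n$ constant shows that $\hat\Psi-\Psi_{\bar h}\cp0$ uniformly on bounded sets. Thus $\hat\Psi$ changes sign near $\tau$ with probability tending to one, and so has a zero there. Also $\Psi_{\bar h}(\hat\tau)\cp0$, so $\hat\tau\cp\tau$ by Lemma~\ref{lem:stable}(ii). Taking $\delta_n\to0$ and using Lemma~\ref{lem:stable}(i), we obtain, for every $\theta_n\cp\tau$,
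\[
\sqrt n\,\hat\Psi(\theta_n)=\sqrt n\,\hat\Delta[H]-(\gamma+o_p(1))\sqrt n\,(\theta_n-\tau_{\bar h})+o_p(1).
\]
Now $\sqrt n\,\hat\Delta[H]\cd\N(0,\Sigma_h(\tau))$, so the choice $\theta_n=\hat\tau$ gives the limit law. The choices $\theta_n=\hat\tau\pm n^{-1/2}$ give $\hat\Gamma\cp\gamma$.

Finally, the sample mean of $\{\hat h_{-j(i)}(Y_i-\hat\tau D_i,X_i)-H_i\}^2$ tends to zero in probability. This follows from the Lipschitz bound and the conditional Markov inequality in each fold. Hence $\hat\Sigma(\hat\tau)\cp\Sigma_h(\tau)$.
\end{proof}

\noindent\emph{Reduction to the theorem of Coussens and Spiess.}
Let $W_i=\hat w_{-j(i)}(X_i)$, and let $\ell_i=\ell_{j(i)}(X_i)$ collect a constant, $W_i$, and their other controls. Their estimator solves $\hat\Delta[W(Y-\hat\tau D-\ell'\hat\varphi)]=0$, where $\hat\varphi$ is the least-squares coefficient of $Y-\hat\tau D$ on $\ell$. Under their conditions, $\hat\tau$ and $\hat\varphi$ converge in probability; call the second limit $\varphi$. Since $Z\perp X$, Lemma~\ref{lem:cf} gives $\hat\Delta[W\ell]=O_p(n^{-1/2})$. Hence $\hat\Psi(\hat\tau)=o_p(n^{-1/2})$ for the covariate scores $\hat w_{-j}(x)\{e-\ell_j(x)'\varphi\}$. With equal folds, $\tau_{\bar h}$ is their cross-fitted estimand, and $V_h$ is their variance $V_w$.

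\begin{proof}[Proof of Proposition~\ref{prop:attain}]
All bounds in Steps 1 and 2 are uniform over $\M$.

\emph{Step 1: uniform deviations.} Fix $h\in\mathcal H_L$ and $|\theta|\le L$. Within an arm, consider one of the at most $2L$ cells $G$ defined by $D$ and $\Pi_L$. On $G$, each of $H(\theta)$ and $Dw(Y-\theta,X)$ is a function $\chi(Y)$ that is bounded by $L$, is $L$-Lipschitz, and is constant on either side of $[-2L,2L]$. We can write
\[
\chi(Y)1_G=\chi(-2L)1_G+\int_{-2L}^{2L}\chi'(s)\,1(Y>s)\,1_G\,ds .
\]
The sample mean of an indicator has expected absolute error at most $n_0^{-1/2}$. Summing over cells, the supremum over $(h,\theta)$ of the error in these sample means is $O_p(L^3n_0^{-1/2})$. For $H(\theta)^2$, the same argument gives $O_p(L^4n_0^{-1/2})$.

Since $L^4n_0^{-1/2}=o(\eta)$, the following holds with probability tending to one. In both subsamples, the sample versions of $\Psi,\Gamma,\Sigma$ are within $\eta$ of their population values for all $(h,\theta)$.

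\emph{Step 2: validity.} If the program is feasible, its solution then satisfies
\begin{equation}
\label{eq:good}
|\Psi_h(\theta)|\le2\eta,\qquad\Gamma_h(\theta)\ge1-\eta .
\end{equation}
Conditioning on the training sample, it suffices to consider arbitrary deterministic sequences of laws and of pairs $(h,\theta)$ that satisfy \eqref{eq:good}.

The function $\Gamma_h$ is $L$-Lipschitz, so for large $n$ it is at least $3/4$ within $3\eta$ of $\theta$. Thus $h$ is relevant and $|\tau_h-\theta|\le3\eta$. The sample version of $\Gamma_h$ is $2L$-Lipschitz, so a Taylor expansion gives
\[
\hat\Delta[H(\tau_h)]=\hat\Gamma\,(\hat\tau-\tau_h)+O(L\eta^2).
\]
With probability tending to one, we also have $\hat\Gamma=\Gamma_h(\tau_h)+O(L\eta)$ and $\hat\Sigma=\Sigma_h(\tau_h)+O(L^2\eta)$. Put $v_n^2=V_h+1/L$. Since $L^3\eta\to0$, it follows that $\hat V/v_n^2\cp1$.

Let $H^\circ$ be $H(\tau_h)$ minus its mean, which is the same in both arms. Replacing the sample shares of the arms by $p$ and $1-p$ changes $\hat\Delta[H^\circ]$ by $o_p(\{\Sigma_h(\tau_h)/n\}^{1/2})$. Since $\sqrt n\,L^{3/2}\eta^2\to0$ and $n_0/n\to0$,
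\begin{equation}
\label{eq:lin}
\frac{\sqrt n\,(\hat\tau-\tau_h)}{v_n}=\sum_{i>n_0}\frac{R_iH_i^\circ}{\sqrt{n-n_0}\;\Gamma_h(\tau_h)\,v_n}+o_p(1).
\end{equation}
The summands are iid, centered, and bounded by $O(L^{3/2}/\sqrt n)=o(1)$. Their total variance is $V_h/v_n^2\le1$. By Lindeberg's theorem, every subsequential limit of \eqref{eq:lin} is $\N(0,\sigma^2)$ with $\sigma\le1$. This proves (a).

\emph{Step 3: approximation.} Assume (D). Fix $\epsilon>0$ and a relevant score $h$ with $V_h<V^*+\epsilon$. We approximate $h$ in $\|\cdot\|_{\tau_h}$ by four operations in turn: clip its values, clip its first argument, mollify in $e$, and average over $X$ within the cells of $\Pi_L$. Each operation preserves nonnegativity of the weight and its upper bound.

The first three approximations converge by dominated convergence. For the fourth, the martingale convergence theorem applies at every rational $e$, and the Lipschitz bound extends the convergence to all $e$. The resulting functions belong to $\bigcup_L\mathcal H_L$. By Lemma~\ref{lem:stable}, this union therefore contains a relevant $h_0$ with $V_{h_0}<V^*+\epsilon$.

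Rescale $h_0$ so that $\Gamma_{h_0}(\tau_{h_0})=1+\epsilon$. On the event of Step 1, the pair $(h_0,\tau_{h_0})$ is feasible for large $n$. Hence $\Sigma_{\hat h}(\tilde\theta)\le(1+\epsilon)^2V_{h_0}+2\eta$. By Step 2,
\[
V^*\le V_{\hat h}\le(1+\epsilon)^2(V^*+\epsilon)+o(1).
\]
So $V_{\hat h}$ and $\hat V$ converge in probability to $V^*$ under $P$.

Under a contiguous sequence, feasibility and $\hat V\cp V^*(P)$ persist. Step 2 then shows that $V_{\hat h}$, computed under that sequence, also tends to $V^*(P)$. Now \eqref{eq:lin} gives (b). Part (c) follows from (b), the convergence of $V_{\hat h}$, and Lemma~\ref{lem:closure}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We work with a small $\epsilon\in(0,1)$ and adjust it at the end.

\emph{Step 1: perturbations.} A \emph{move at $\theta_0$} is a quadruple $v=(v_1,v_0,v_{\mathrm a},v_{\mathrm n})$ of measurable functions of $(y,x)$ such that, for some $M\ge1$:
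\begin{enumerate}
\item[(M1)] $|v_T|\le Mg_T$ for $T\in\{1,0,\mathrm a,\mathrm n\}$.
\item[(M2)] $\int v_1=\int v_0$, and $\int_{e+\theta_0}^\infty v_1\ge\int_e^\infty v_0$, for all $e$ and $x$.
\item[(M3)] $|v_1|\le M$, and $v_1(y|x)=0$ unless $g_1(y'|x)\ge1/M$ for all $|y'-y|\le1$.
\end{enumerate}
The moves at $\theta_0$ form a convex cone.

Given moves $v^1,\dots,v^d$, possibly at different points, and a small $u\in\mathbb R^d$, put $\bar u=\sum_ju_j$ and $g_T^u=g_T+\sum_ju_jv_T^j$. Define $Q_u$ by the four subdensities
\[
g_1^u(\cdot-\bar u),\qquad g_0^u,\qquad \ga^u,\qquad \gn^u
\]
with respect to the product of Lebesgue measure and $P_X$, all divided by one normalizing constant. The two complier subdensities have equal mass for each $x$, so $Q_u\in\M$. The coupling of potential outcomes affects neither the data nor any $\tau_h$, and at $u=0$ we use that of $P$.

The observed densities for $(Z,D)=(1,1),(1,0),(0,1),(0,0)$ are
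\[
p(\ga+g_1),\qquad p\,\gn,\qquad(1-p)\ga,\qquad(1-p)(\gn+g_0).
\]
The square root of each perturbed subdensity is differentiable in $L^2$ at $u=0$. This follows from (M1), the finite Fisher information of $g_1$, and continuity of translation in $L^2$. Each observed root density is a multiple of the Euclidean norm of at most two of these square roots, and so is differentiable as well.

Thus the family is differentiable in quadratic mean. Its likelihood score for $u_j$ is $s_j=s^\circ+s(v^j)$, where $s^\circ=-ZD\,g_1'/(\ga+g_1)$, and $s(v)$ is centered and linear in $v$. For any centered $\phi\in L^2(P)$, write $\phi_{zd}(y,x)$ for its value at $(Z,D)=(z,d)$. Then
\begin{equation}
\label{eq:pair}
\E[\phi\,s(v)]=\E\int\big\{p\,\phi_{11}(v_{\mathrm a}+v_1)+p\,\phi_{10}v_{\mathrm n}+(1-p)\phi_{01}v_{\mathrm a}+(1-p)\phi_{00}(v_{\mathrm n}+v_0)\big\}\,dy .
\end{equation}

\emph{Step 2: at every $\theta_0$, some move has $\|s^\circ+s(v)\|\le(V^*)^{-1/2}+\epsilon$.} Here the norm is that of $L^2(P)$. Let $\phi$ be the element of smallest norm in the closure of $\{s^\circ+s(v)\}$, where $v$ ranges over the moves at $\theta_0$. It is centered, and by the projection theorem
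\[
\E[\phi\,s(v)]\ge0\ \text{ for all moves }v,\qquad\|\phi\|^2\le\E[\phi s^\circ].
\]
Put $h(e,x)=p\,\phi_{11}(e+\theta_0,x)$. We apply \eqref{eq:pair} to three kinds of moves.
\begin{itemize}
\item Take $v_{\mathrm a}$ to be a bounded function of either sign times $\ga$, with the other components zero. This gives $p\phi_{11}+(1-p)\phi_{01}=0$ almost everywhere on $\{\ga>0\}$. Likewise, $p\phi_{10}+(1-p)\phi_{00}=0$ almost everywhere on $\{\gn>0\}$.
\item Take $v_1(e+\theta_0|x)=v_0(e|x)=\pm1_G(e,x)$. Here $G$ is any measurable set on which $g_0(e|x)$ and $\inf_{|y-e-\theta_0|\le1}g_1(y|x)$ are bounded away from zero. By (R), countably many such sets cover almost all $(e,x)$. Hence $(1-p)\phi_{00}=-h$ almost everywhere.
\item Take $v_1(e+\theta_0|x)=-\chi'(e)1_G(x)$, with the other components zero. Here $\chi\ge0$ is smooth with compact support, and $G$ is any set of $x$ on which $g_1$ is bounded away from zero on a sufficiently large compact interval. This gives $-\int h\chi'\ge0$ for almost every $x$. So $h$ has a version that is nondecreasing in $e$.
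\end{itemize}
Therefore $\phi=R\,h(Y-\theta_0D,X)$ with $h\in\mathcal C_{\theta_0}$. It follows that $\Psi_h(\theta_0)=\E[\phi]=0$, that $\E[\phi s^\circ]=\Gamma_h(\theta_0)$, and that $\|\phi\|^2=\|h\|_{\theta_0}^2/(p(1-p))$. If $\phi\ne0$, Lemma~\ref{lem:closure}(i) gives
\[
\|\phi\|^2\le\Gamma_h(\theta_0)\le\|\phi\|/\sqrt{V^*}.
\]
In either case $\|\phi\|\le(V^*)^{-1/2}$, which proves the claim.

\emph{Step 3: a move raises all nearby estimands.} Let $v^j$ be a move at $\theta_j$ with constant $M$, and put $\delta_j=\epsilon/(2M^2)<1/2$. We claim that the following holds on a neighborhood of zero that does not depend on $h$. Let $u$ and $u'$ lie in this neighborhood, where $u'$ is obtained by adding $t>0$ to the $j$th coordinate of $u$. If $h$ is relevant under $Q_u$ and $Q_{u'}$, and both estimands are within $\delta_j/2$ of $\theta_j$, then
\begin{equation}
\label{eq:speed}
\tau_h(Q_{u'})-\tau_h(Q_u)\ge(1-\epsilon)\,t .
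\end{equation}

Choose the neighborhood so that $|\bar u|\le\delta_j/2$ and $g_T^u\ge g_T/2$ for all $T$. Then $h$ is also a score under $P$. Define
\begin{align*}
\Psi^u(\vartheta)&=\E\int\{h(y-\vartheta,X)\,g_1^u-h(y,X)\,g_0^u\}\,dy,\\
\Xi(\vartheta)&=\E\int\{h(y-\vartheta,X)\,v_1^j-h(y,X)\,v_0^j\}\,dy .
\end{align*}
We have $\Psi^{u'}=\Psi^u+t\,\Xi$. The zeros of $\Psi^u$ and $\Psi^{u'}$ are $\vartheta=\tau_h(Q_u)-\bar u$ and $\vartheta'=\tau_h(Q_{u'})-\bar u-t$. Both are within $\delta_j$ of $\theta_j$.

Let $\gamma$ be the minimum of $\Gamma_h$, computed under $P$, on $[\theta_j-\frac12,\theta_j+\frac12]$. It is positive because $g_1>0$ and $w$ is not almost everywhere zero. On this interval, the slope of $\Psi^u$ is at most $-\gamma/2$. By (M3), $|v_1^j(e+s)|\le M^2g_1(e+s')$ for any two points $s,s'$ of the interval, so $|\Xi'|\le M^2\gamma$ there. By (M2) and integration by parts,
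\[
\Xi(\theta_j)=\E\int w(e,X)\Big\{\int_{e+\theta_j}^\infty v_1^j-\int_e^\infty v_0^j\Big\}\,de\ge0 .
\]
Thus $\Xi(\vartheta')\ge-\delta_jM^2\gamma=-\epsilon\gamma/2$. If $\vartheta'<\vartheta$, then
\[
0=\Psi^u(\vartheta')+t\,\Xi(\vartheta')\ge(\vartheta-\vartheta')\gamma/2-t\epsilon\gamma/2 .
\]
So $\vartheta'-\vartheta\ge-\epsilon t$ in all cases, which is \eqref{eq:speed}.

\emph{Step 4: averaging over a prior.} At every point of $[-A,A]$, choose a move as in Step 2. By compactness, finitely many of the intervals $\{|\theta-\theta_j|<\delta_j/4\}$ cover $[-A,A]$. Use the corresponding $d$ moves to define $Q_u$. Let $\mathcal I=(\E[s_js_l])_{j,l}$, so that $\mathcal I_{jj}\le\{(V^*)^{-1/2}+\epsilon\}^2$. Let $\pi$ be the Normal density on $\mathbb R^d$ with mean zero and independent coordinates of variance $1/\epsilon$. Choose $\varrho$ so that the ball $\{|u|\le\varrho\}$ has $\pi$-mass at least $1-\epsilon$.

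Given the data, let $U_n$ be the set of $u$ in this ball for which the event in the proposition occurs. Set $U_n=\emptyset$ if $|\hat\tau_n|>A$; by contiguity, this changes probabilities by $o(1)$. If $|\hat\tau_n|\le A$, choose $j$ with $|\hat\tau_n-\theta_j|<\delta_j/4$. For all $n$ above a deterministic threshold, \eqref{eq:speed} shows that $U_n$ meets every line parallel to the $j$th axis in a set of diameter at most $2c/(1-\epsilon)$.

Put $W_n=n^{-1/2}\sum_i(s_1,\dots,s_d)'(O_i)$ and $\Lambda_n(u)=\exp(u'W_n-u'\mathcal Iu/2)$. Along each such line, $\pi\Lambda_n$ is proportional to a Normal density with variance $1/(\mathcal I_{jj}+\epsilon)$. Hence, for every sample,
\begin{equation}
\label{eq:post}
\int_{U_n}\pi\Lambda_n\le b\int_{\mathbb R^d}\pi\Lambda_n,
\qquad
b=2\Phi\left(\frac{c\,[\{(V^*)^{-1/2}+\epsilon\}^2+\epsilon]^{1/2}}{1-\epsilon}\right)-1 .
\end{equation}

Differentiability in quadratic mean implies that the log likelihood ratio of $Q_{u/\sqrt n}$ to $P$ is $\log\Lambda_n(u)+o_p(1)$, and that the two sequences are contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5). So, for fixed $u$ and $K$,
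\[
Q_{u/\sqrt n}(u\in U_n)\le Q_{u/\sqrt n}(|W_n|>K)+\E_P\big[1(|W_n|\le K)\,\Lambda_n(u)\,1(u\in U_n)\big]+o(1).
\]
Integrate against $\pi$ over the ball, and let $n\to\infty$ and then $K\to\infty$. The first term vanishes, because $W_n$ is tight under each contiguous sequence. By \eqref{eq:post}, the second term is at most $b\,\E_P[1(|W_n|\le K)\int\pi\Lambda_n]$. The integrand here is a bounded function of $W_n\cd\N(0,\mathcal I)$, and $\Lambda_n(u)$ has mean one under this limit law. So the limit of the second term is at most $b$.

The left side of the proposition is therefore at most $b/(1-\epsilon)$. This tends to $2\Phi(c/\sqrt{V^*})-1$ as $\epsilon\to0$, which completes the proof.
\end{proof}

\section{Auxiliary Derivations for the Illustration}
\label{app:illustration}

In Section~\ref{sec:illustration}, $g_0$ is a mixture over $\delta>q$ of Normal densities with variance $1-\rho^2$, and $g_1=g_0(\cdot-\tau)$. These functions are positive and smooth. By convexity of Fisher information, $\int g_1'^2/g_1\le\alpha/(1-\rho^2)$, so (R) holds.

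The function $h(e)=\exp(te)$ belongs to $\mathcal C_\tau$ and has $\Psi_h(\tau)=0$. Exponential tilting gives
\[
\Gamma_h(\tau)=t\,\E[e^{t\varepsilon}1(\delta>q)]=t\,e^{t^2/2}\,\Phi(\rho t-q),
\qquad
\Sigma_h(\tau)=\frac{e^{t^2}(e^{t^2}-1)}{p(1-p)} .
\]
Lemma~\ref{lem:closure}(i) now yields \eqref{eq:gain}. For $\alpha=1/4$ we have $q\approx0.6745$ and $\Phi(1/2-q)>0.4305$, which gives the stated number.

For $t=\rho q/(1+\rho^2)$ and $q\to\infty$,
\[
\log V^*\le t^2+(q-\rho t)^2+o(q^2)=\frac{q^2}{1+\rho^2}+o(q^2),
\]
while $\log(1/\alpha)=q^2/2+o(q^2)$. Hence $V^*\le\alpha^{-2/(1+\rho^2)+o(1)}$.

\end{document}
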